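# Greedy Entropy Pair Selection Makes Bayesian Bradley–Terry Rankings Converge to a Majority Path, Even When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive comparative judgement often fits a Bradley–Terry model and then compares the pair whose order is most uncertain. This greedy rule starves pairs, and real judges need not follow the model. We prove that starvation protects the ranking against the failure of the model. We assume a fixed number of items and independent judgements with fixed win probabilities different from 0, 1/2 and 1. Preferences may be cyclic. The rule uses exact posterior means and variances under a Gaussian prior, and it never explores. Almost surely, the ranking becomes constant, each item in it beats the next by majority, and only these neighbouring pairs are compared infinitely often. The limit is therefore the true ranking whenever the majority relation is transitive, and a Condorcet winner is ranked first whenever one exists. We find the limiting allocation and give a stopping rule whose error guarantee does not need the model. For transitive majorities, a small change to the selection index makes the number of judgements asymptotically optimal as the error probability tends to zero, among procedures valid for all such majorities. In contrast, for every $\varepsilon>0$ there are three items with transitive majorities on which $\varepsilon$-greedy selection almost surely ends up misplacing the best item.

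## 1 Introduction

Comparative judgement (CJ) ranks pieces of work from decisions about pairs [1]. The decisions are usually summarised by a Bradley–Terry (BT) model [2]. Since judgements are costly, the fitted model is also used to choose the next pair. The ranking then depends on the model twice, through the data that are collected and through their analysis.

Jayasinghe et al. [3] study this loop for a Bayesian BT model. They prove convergence when the judges follow the model and every pair receives a positive fraction of the comparisons. Their simulations reach beyond both conditions. Greedy entropy selection is their best strategy at low and moderate noise, although in one reported setting it visits only 49% of the pairs. It also works on Thurstone outcomes mixed with coin tosses, which do not follow the fitted model. To bring the rule within the scope of their theorem, they add $\varepsilon$-greedy exploration.

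This leaves a basic question: what does the greedy procedure learn when the model is wrong? The evidence from other settings is discouraging. A misspecified BT fit can converge to a wrong order [4, 5], and active learning can amplify the bias of a misspecified model [6].

We answer the question for a fixed number of items and independent judgements, with no certain outcomes and no exactly tied pairs. Call a ranking a *majority path* if each item beats the next with probability above $1/2$. For the Gaussian prior and exact posterior moments, the contributions are the following.

- **Convergence without the model or exploration.** Greedy entropy selection settles almost surely on a majority path. The possible limits are exactly the majority paths (Theorem 1). Transitive majorities are therefore ranked correctly, and the Condorcet criterion holds in the limit (Corollary 1).
- **The starved pairs.** Exactly $N-1$ pairs are compared infinitely often, and their frequencies have a closed form (Theorem 1).
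- **Certification at optimal cost.** For transitive majorities, a modified index attains the smallest asymptotic number of judgements possible for a procedure valid for all such majorities. The unmodified index is within a factor $1.16$ when neighbouring win probabilities are at most $3/4$ (Theorem 2).
- **The cost of exploration.** Any fixed positive lower bound on all pair frequencies makes the BT ranking inconsistent for some transitive preferences on three items (Proposition 1).

Section 2 reviews related work, and Section 3 defines the procedure. Section 4 contains the convergence proof. Section 5 discusses exploration and the limits of the results, and Section 6 concludes.

## 2 Background and Literature Review

### 2.1 Active learning with latent scores

Gray et al. [7] brought entropy-driven pair selection to Bayesian CJ. Chen, Chen and Li [8] and Goldberger and Rudi [9] give asymptotically optimal sequential designs for ranking and top-$k$ identification. Both assume a latent-score model and force exploration. He, Liu and Sun [10] prove consistency under the BT model for a softmax rule that keeps all sampling probabilities bounded away from zero. For full ranking with their Gaussian approximation, the rule studied here is the zero-temperature limit of theirs.

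Some greedy rules are known to need no exploration. Li and Zhao [11] prove this for Fisher information criteria in a correctly specified model. Goldberger and Rudi [12] prove it for a top-$k$ policy in a latent-utility model. These results all rely on the existence of true scores.

### 2.2 Ranking when the model is wrong

Noothigattu, Peters and Procaccia [4] show that maximum likelihood rankings from random utility models can contradict a transitive majority. Badithela et al. [5] give an example of BT inconsistency. Purpose-built sorting algorithms avoid the problem by using no scores, and weak stochastic transitivity is enough for them [13, 14]. Our question concerns the score-based procedure itself.

The closest idea is due to Mussmann and Liang [15]. They show that a streaming form of uncertainty sampling for classification descends a smoothed zero-one loss and, under regularity conditions, approaches stationary points of it. Our limit has the same character. Majority paths are the locally Kemeny optimal rankings of Dwork et al. [16], and they always exist by Rédei's theorem [17]. To our knowledge, almost sure convergence of a greedy BT procedure to such a ranking has not been shown before.

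## 3 Methodology

### 3.1 Judgements

There are $N$ items and $M=\binom N2$ pairs. Item $i$ beats item $j$ with probability $p_{ij}=1-p_{ji}$. For the analysis, we orient each pair by its majority and write $E=\{(i,j):p_{ij}>1/2\}$. The procedure does not know this orientation. For $e\in E$, put
$$\gamma_e=2p_e-1,\qquad \ell_e=\log\frac{p_e}{1-p_e},\qquad \gamma=\min_e\gamma_e,\qquad p_*=\min_e(1-p_e).$$
The matrix $p$ is *transitive* if $E$ is a linear order, which we then call the true ranking. For a ranking $\pi$, let $P(\pi)\subset E$ be its $N-1$ neighbouring pairs.

At time $t=0,1,\dots$ there have been $t$ comparisons. Step $t$ compares a pair $e_t\in E$. Its outcome is $y_t=+1$ if the first item of $e_t$ wins, and $y_t=-1$ otherwise. We write $n_{ij}(t)$ for the number of comparisons between $i$ and $j$, and $w_{ij}(t)$ for the number won by $i$.

### 3.2 Bayesian Bradley–Terry model

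Scores lie in $\mathcal C=\{\theta\in\mathbb R^N:\mathbf 1^\top\theta=0\}$, and all matrices act on $\mathcal C$. For $e=(i,j)$, write $\theta_e=x_e^\top\theta=\theta_i-\theta_j$. Let $\sigma$ be the logistic function. The prior is $\mathcal N_{\mathcal C}(0,v_0I)$. Since $\sum_{b\in E}\theta_b^2=N|\theta|^2$, the posterior density is proportional to $e^{-U}$, where
$$U(\theta)=\sum_{b\in E}V_b(\theta_b),\qquad V_b(x)=\frac{\lambda x^2}{2}+n_b\log(1+e^x)-w_bx,\qquad \lambda=\frac1{Nv_0}.$$
Let $\mu$, $\Sigma$ and $\hat\theta$ be the posterior mean, covariance and mode. Put $\Sigma_{ef}=x_e^\top\Sigma x_f$ and $s_e^2=\Sigma_{ee}$. The reported ranking $\pi_t$ sorts the posterior means, with ties broken by index.

For any set $S$ of items, differentiating $U$ at the mode gives the *cut equation*
$$\sum_{i\in S,\ j\notin S}\big[\lambda\hat\theta_{ij}+n_{ij}\sigma(\hat\theta_{ij})-w_{ij}\big]=0.\tag{1}$$

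### 3.3 Pair selection

In [3, Section 3.3], the posterior probability of the order of a pair is computed as $\Phi(\mu_e/s_e)$. By *entropy selection* we mean maximising the binary entropy of this probability. This is the same as minimising $|\mu_e|/s_e$. We study the slightly more general rule
$$e_t\in\arg\min_{e\in E}|z_e(t)|,\qquad z_e=\frac{g(\mu_e)}{s_e}.\tag{2}$$
The function $g$ is *admissible* if it is odd and $C^2$, $g'(0)=1$, and $g(x)/x$ is non-decreasing for $x>0$. Entropy selection is the case $g(x)=x$.

Our second choice of $g$ uses $\mathrm{kl}(p)=p\log(2p)+(1-p)\log(2-2p)$:
$$g_*(x)=\operatorname{sign}(x)\sqrt{2\,\mathrm{kl}(\sigma(x))/\sigma'(x)}.$$
Since $\frac{d}{dx}\mathrm{kl}(\sigma(x))=x\sigma'(x)$, we have
$$\Big(\frac{g_*(x)}x\Big)^2=2\int_0^1v\,\frac{\cosh^2(x/2)}{\cosh^2(vx/2)}\,dv.$$
The right side is smooth and even, equals 1 at zero, and increases for $x>0$. Hence $g_*$ is admissible.

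### 3.4 A reliability certificate

For each ordered pair, define the mixture likelihood ratio
$$Q_{ij}(t)=2\int_{1/2}^1(2v)^{w_{ij}(t)}(2-2v)^{w_{ji}(t)}\,dv.$$
Given $\delta\in(0,1)$, let $\tau_\delta$ be the first time at which $Q_{ij}\ge M/\delta$ for every $i$ placed immediately above $j$ in $\pi_t$. The procedure then stops and returns $\pi_{\tau_\delta}$. The certificate has no influence on pair selection.

## 4 Convergence of Greedy Selection

The proof treats the procedure as a noisy sorting algorithm. If the rule keeps selecting correctly ordered pairs near a tie, the smallest index grows. If it keeps selecting a wrongly ordered pair, that pair eventually has a run of outcomes that reverses it while no other pair is reversed. There can be at most $M$ such reversals. The main difficulty is that different pairs may have been sampled on very different scales. Lemma 2 gives estimates that are uniform over those scales, and Lemma 7 brings the scales together.

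### 4.1 Assumptions

1. **Fixed items.** The number $N\ge2$ is fixed.
2. **Independent judgements.** Given the past, a comparison of $i$ and $j$ is won by $i$ with a fixed probability $p_{ij}\in(0,1)\setminus\{1/2\}$.
3. **Gaussian prior.** The variance $v_0\in(0,\infty)$ is fixed, and $\mu$ and $\Sigma$ are the exact posterior moments.
4. **Greedy selection.** Pairs follow (2) with an admissible $g$. Ties may be broken using the history and independent randomisation.

We realise Assumption 2 by independent *stacks* $Y_e(1),Y_e(2),\dots$ of i.i.d. signs with mean $\gamma_e$. The $n$th comparison of $e$ uses $Y_e(n)$. At a bounded stopping time, the unused entries have their original law and are independent of the history.

Call entry $n$ of stack $e$ a *launch* if
$$Y_e(n)+\dots+Y_e(n+k-1)\ge\gamma_ek/2\quad\text{for all }k\ge1.$$
The probability $\beta_e$ of this event is positive. Indeed, by the strong law there is an integer $m$ such that, with positive probability, the $k$th partial sum is at least $\gamma_ek/2-m/2$ for every $k$. Prefixing $m$ entries $+1$ then produces a launch. By the ergodic theorem, launches have limiting frequency $\beta_e$ almost surely. Put $\beta=\min_e\beta_e$.

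### 4.2 Foundation Lemmas

A time is *$B$-bounded* if $\max_e|\hat\theta_e|\le B$. We write $\Delta$ for the change over one step, and $\asymp$ for equality up to positive constant factors. Lemmas 1 and 2 hold for any selection rule.

**Lemma 1. Bounded modes.** *Almost surely, there is a $B$ such that all times are $B$-bounded.*

*Proof.* By the strong law, there is a random $A_0<\infty$ such that $w_{ij}\le(1-p_*/2)n_{ij}+A_0$ for all ordered pairs and all times. Suppose two consecutive sorted coordinates of $\hat\theta$ differ by $D$, where $\sigma(D)\ge1-p_*/2$. Apply (1) to the items above this gap. Every summand is at least $\lambda D-A_0$, so $D\le A_0/\lambda$. All gaps are therefore bounded. ∎

**Lemma 2. Uniform one-step updates.** *Let $t$ be $B$-bounded. Put*
$$m_b=1+n_b,\qquad h_b=\lambda+n_b\,\mathbb E\sigma'(\theta_b),\qquad L=\sum_bm_bx_bx_b^\top,\qquad H=\sum_bh_bx_bx_b^\top,$$
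*where $\mathbb E$ is posterior expectation. Let $G_{ef}=x_e^\top H^{-1}x_f$. The following hold with constants depending only on $N$, $v_0$ and $B$.*

*(a) We have $\Sigma\asymp L^{-1}\asymp H^{-1}$ as quadratic forms, and $|\mu_b-\hat\theta_b|\le Cs_b$. In particular, $\Sigma\succeq cI/(1+t)$, $s_b^2\le C/m_b$, and $s_b(t')\le Cs_b(t)$ at every later $B$-bounded time $t'$.*

*(b) For all $e,f$, we have $\Sigma_{fe}=G_{fe}+O(s_f^2s_e)$.*

*(c) If step $t$ compares $e$ with outcome $y$, then for all $f,f'$,*
$$|\Delta\mu_f|\le Cs_f^2,\qquad \Delta\mu_f=\tfrac y2\Sigma_{fe}+O\big(s_f^2(|\mu_e|+s_e)\big),\qquad |\Delta\Sigma_{ff'}|\le Cs_f^2s_{f'}^2.$$

*Proof.* Write $|v|_L^2=v^\top Lv$. If $|v|_L\le1$, then $|v_b|\le1$ for all $b$, so $U(\hat\theta+v)-U(\hat\theta)\asymp|v|_L^2$. By convexity, this difference is at least $c|v|_L$ when $|v|_L\ge1$. Thus $L^{1/2}(\theta-\hat\theta)$ has density at most $Ce^{-c|\cdot|}$.

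Its moments and its one-dimensional marginal densities are therefore bounded. It follows that $\Sigma\asymp L^{-1}$, and that $\theta_b-\hat\theta_b$ is $O(s_b)$ in every $L^q$, $q<\infty$. In particular, $|\theta_b|\le C$ with posterior probability at least $1/2$, so $h_b\asymp m_b$. The remaining claims in (a) hold because $L$ increases with time and $m_bx_bx_b^\top\preceq L\preceq C(1+t)I$.

The matrix $H$ is a weighted graph Laplacian. The vector $H^{-1}x_f$ is harmonic away from the two items of $f$, so it attains its extremes at those items. This maximum principle gives
$$|G_{fb}|\le G_{ff}\le Cs_f^2\quad\text{for every }b.\tag{3}$$

Put $\xi_b=\theta_b-\mu_b$ and $r_b=V_b'(\theta_b)-\mathbb EV_b'(\theta_b)-h_b\xi_b$. Then $\mathbb Er_b=0$. The third and fourth derivatives of $V_b$ are $O(m_b)$, and $m_bs_b^2\le C$. Taylor expansion at $\mu_b$ gives $h_b=V_b''(\mu_b)+O(1)$ and, in every $L^q$,
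$$r_b=O(1),\qquad r_b'=V_b'''(\mu_b)\,\xi_b+O(1).\tag{4}$$
Here $r_b'$ is the derivative with respect to $\theta_b$.

Since $\mathbb E\nabla U=0$, we have $\nabla U=H(\theta-\mu)+\sum_br_bx_b$. Let $\partial_f$ denote differentiation along $H^{-1}x_f$, so that $\partial_f\theta_b=G_{fb}$. Integration by parts gives the Stein identity
$$\mathbb E[\xi_f\phi]=\mathbb E[\partial_f\phi]-\sum_bG_{fb}\,\mathbb E[r_b\phi]\tag{5}$$
for smooth $\phi$ that, with its gradient, has polynomial growth. For $\phi=\chi(\theta_e)$, equations (3)–(5) give
$$\mathbb E[\xi_f\chi]=G_{fe}\,\mathbb E\chi'+O\big(s_f^2\|\chi-\mathbb E\chi\|_2\big).\tag{6}$$
Taking $\chi(x)=x$ proves (b).

The new observation multiplies the posterior density by $1+\psi(\theta_e)$, where $\psi(x)=\sigma(yx)/\mathbb E\sigma(y\theta_e)-1$. The denominator is at least $c$. Hence $\psi$, $\psi'$ and $\psi''$ are bounded. Also,
$$\mathbb E\psi=0,\qquad \|\psi\|_2\le Cs_e,\qquad \mathbb E\psi'=y/2+O(|\mu_e|+s_e).$$
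As $\Delta\mu_f=\mathbb E[\xi_f\psi]$, the first two claims in (c) follow from (6), (3) and (b).

Finally, $\Delta\Sigma_{ff'}=\mathbb E[\xi_f\xi_{f'}\psi]-\Delta\mu_f\Delta\mu_{f'}$. Two applications of (5), with $\mathbb E\psi=0$, give
$$\mathbb E[\xi_f\xi_{f'}\psi]=G_{fe}\,\mathbb E[\xi_{f'}\psi']-\sum_bG_{fb}\,\mathbb E[\xi_{f'}r_b\psi],$$
$$\mathbb E[\xi_{f'}r_b\psi]=G_{f'b}\,\mathbb E[r_b'\psi]+G_{f'e}\,\mathbb E[r_b\psi']-\sum_{b'}G_{f'b'}\,\mathbb E[r_{b'}r_b\psi].$$
By (4), $\mathbb E[r_b'\psi]=V_b'''(\mu_b)\Delta\mu_b+O(1)=O(1)$. The second line is therefore $O(s_{f'}^2)$. By (6), so is $\mathbb E[\xi_{f'}\psi']$. The first line is then $O(s_f^2s_{f'}^2)$ by (3). ∎

**Definition.** Fix $B$ and $A\ge2$. A *window* of scale $T$ is an interval of $B$-bounded times in $[T,AT]$, together with a non-empty set $F\subset E$ such that $s_f^2\le A/T$ throughout the interval for all $f\in F$. In a window, put
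$$\zeta_f=\sqrt T\,z_f,\qquad Z=\min_{f\in F}|\zeta_f|.$$
A pair in $F$ is *positive* or *negative* according to the sign of $\zeta_f$. Thus negative pairs are ranked against their majority. Step $t$ is *inside* if $e_t\in F$, and *outside* otherwise. At an inside step, $|\zeta_{e_t}|=Z$.

In Lemmas 3–6, constants depend only on $N,v_0,p,g,A,B$, and $T$ exceeds a constant. Signs $\epsilon_e\in\{\pm1\}$ *come from a ranking* if $\epsilon_e=+1$ exactly when that ranking agrees with $e$.

**Lemma 3. Local dynamics.** *In a window, the following hold.*

*(a) At every step, $|\Delta\zeta_f|\le C_0$ for all $f\in F$, where $C_0\ge1$.*

*(b) For each time $t_0$ there are unit vectors $u_f$ and numbers $a_f\in[c,C]$ such that, at every inside step $t\ge t_0$ with $e_t=e$, and for all $f\in F$,*
$$\Delta\zeta_f(t)=y_ta_e\langle u_e,u_f\rangle+O\Big(\frac{|\zeta_f(t_0)|+t-t_0+\sqrt T}{T}\Big).\tag{7}$$

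*(c) If the signs $\epsilon_e$ come from a ranking and $q_e\ge0$, then $|\sum_{e\in F}q_e\epsilon_eu_e|\ge c\sum_{e\in F}q_e$. Moreover, $|\langle u_e,u_f\rangle|\le1-\kappa$ for $e\ne f$, with a constant $\kappa\in(0,1/2]$.*

*Proof.* By Lemma 2(a), $s_f\asymp T^{-1/2}$ and $\mu_f$ is bounded for $f\in F$. Hence $|\zeta_f|\asymp T|\mu_f|$. By Lemma 2(c), every step changes $\mu_f$ by $O(T^{-1})$ and $\Sigma_{ff'}$ by $O(T^{-2})$ for $f,f'\in F$. Since $g'(x)=1+O(|x|)$ on bounded sets,
$$\Delta\zeta_f=\sqrt T\,\Delta\mu_f/s_f+O(|\mu_f|+T^{-1}).$$
This proves (a).

At an inside step, selection of $e$ implies $|\mu_e|\le C|\mu_f|$. Lemma 2(c) then gives
$$\Delta\zeta_f=y_t\,\frac{\sqrt T\,\Sigma_{ef}}{2s_f}+O(|\mu_f|+T^{-1/2}).$$
The coefficient of $y_t$ changes by $O(T^{-1})$ per step. Part (b) follows with $a_e=\sqrt T s_e/2$ and $u_e=\Sigma^{1/2}x_e/s_e$, both evaluated at $t_0$.

For (c), use $\Sigma\succeq cI/T$ to obtain
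$$\Big|\sum q_e\epsilon_eu_e\Big|\ge c\,\Big|\sum\frac{q_e}{\sqrt T s_e}\,\epsilon_ex_e\Big|.$$
Let $v_i$ be minus the position of item $i$ in the ranking. Then $\epsilon_ex_e^\top v\ge1$ for every $e$, and taking the inner product with $v$ gives the first claim. Any choice of signs on two distinct pairs extends to a ranking. Thus $|u_e\pm u_f|\ge c$, which gives the second. ∎

The next lemma adapts Novikoff's perceptron argument [18].

**Lemma 4. Growth of the smallest index.** *There is $c_1>0$ such that the following holds for all sufficiently small $\eta>0$. Consider $k\ge1/\eta$ steps of a window starting at $t_0$, where $Z(t_0)+k+\sqrt T\le\eta T$. Suppose at most $\eta k$ of them are outside. Let $\epsilon_e$ come from $\pi_{t_0}$. Suppose that numbers $d_t\in\{0\}\cup[\gamma,1]$ vanish on outside steps, are non-zero on at least $k/2$ steps, and satisfy*
$$\Big|\sum_{t_0\le t<t_0+j,\ e_t=e}(y_t-\epsilon_ed_t)\Big|\le\eta k\qquad(e\in F,\ j\le k).$$
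*Then $R:=\max_{0\le j\le k}Z(t_0+j)-Z(t_0)\ge c_1k$.*

*Proof.* Define
$$D_j=\sum d_ta_{e_t}\epsilon_{e_t}u_{e_t},$$
summing over inside steps $t_0\le t<t_0+j$. If $e\in F$ is compared during the $k$ steps, then $|\zeta_e(t_0)|\le Z(t_0)+2C_0k$. For such a pair the error in (7) is $O(\eta)$. The hypotheses and Lemma 3(a) therefore give
$$\zeta_e(t_0+j)-\zeta_e(t_0)=\langle u_e,D_j\rangle+O(\eta k).$$
If step $t_0+j$ compares $e\in F$, then $\epsilon_e\zeta_e(t_0+j)\le Z(t_0+j)$, whereas $\epsilon_e\zeta_e(t_0)\ge Z(t_0)$. Hence $\langle\epsilon_eu_e,D_j\rangle\le R+C\eta k$. Summing the increments of $|D_j|^2$ yields
$$|D_k|^2\le Ck(R+\eta k+1).$$
Lemma 3(c) gives $|D_k|\ge ck$. Since $1\le\eta k$, the claim follows for small $\eta$. ∎

Call step $t$ of a window *calm* if, for every $j\ge1$, at most $\eta j$ of the window's steps in $[t,t+j)$ are outside. A calm step is itself inside.

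**Lemma 5. An isolated reversal.** *There is $C_1$ such that the following holds for all sufficiently small $\eta$. Suppose step $t_0$ is calm and uses a launch of a negative pair $e$. Let $z=Z(t_0)$ satisfy $z\ge1/\eta$ and $z+\sqrt T\le\eta T$. Suppose the window contains the next $C_1z$ steps. Then at some time $t_1\in(t_0,t_0+C_1z]$, the pair $e$ is positive and $Z(t_1)\ge\kappa z/16$. All other pairs of $F$ keep their signs on $[t_0,t_1]$.*

*Proof.* Let $X_j$ be $a_e$ times the sum of the outcomes of $e$ in steps $[t_0,t_0+j)$. We show by induction that $e$ is the only pair of $F$ compared until $X_j$ first reaches $(1+\kappa/8)z$.

Suppose this holds for the first $j\ge1$ steps, and that the threshold has not been reached earlier. At least $(1-\eta)j$ of these steps compare $e$. The launch property gives $X_j\ge cj$. The increments of $X_j$ are bounded and $z\ge1/\eta$, so $X_j\le(1+\kappa/4)z$. Hence $j\le C_1z$.

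Put $\nu=\kappa/32$, and let $\epsilon_f$ be the sign of $\zeta_f(t_0)$. A pair with $|\zeta_f(t_0)|>(1+C_0C_1)z$ keeps its sign and has modulus above $z$. For every other pair, the errors in (7) and the outside steps contribute $O(\eta j)$ in total. This is at most $\nu X_j$ for small $\eta$. Consequently,
$$|\zeta_e(t_0+j)+z-X_j|\le\nu X_j,\qquad \epsilon_f\zeta_f(t_0+j)\ge z-(1-\kappa+\nu)X_j\quad(f\ne e).$$
The last lower bound is at least $\kappa z/2$. It strictly exceeds $-\zeta_e(t_0+j)$, because $2\nu<\kappa$. It also strictly exceeds $\zeta_e(t_0+j)$, which is at most $(\kappa/4+2\nu)z$. Thus $e$ is the unique minimiser in $F$, no other sign has changed, and the induction continues.

When the threshold is reached, $Z=\zeta_e\ge(\kappa/8-2\nu)z=\kappa z/16$. ∎

Fix $\eta\le1/2$ small enough for Lemmas 4 and 5, and put $\eta_1=\beta\eta/(16M)$. Let $I_t$ indicate that step $t$ uses a launch. Given $t_0$, set $k=\lfloor Z(t_0)/(2C_0)\rfloor$. Call $t_0$ *regular* if at most $\eta_1k$ of the next $k$ steps are not calm and, for all $e\in F$ and $j\le k$,
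$$\Big|\sum(y_t-\gamma_e)\Big|\le\eta_1k,\qquad \Big|\sum(I_t-\beta_e)\Big|\le\eta_1k.\tag{8}$$
Both sums run over $t\in[t_0,t_0+j)$ with $e_t=e$.

**Lemma 6. Stages.** *There are constants $K_1$, $C_2$ and $c_2\in(0,1)$ with the following property. Let $t_0$ be regular, with level $z=Z(t_0)\in[K_1,\eta T/4]$. Suppose the window contains the next $C_2z$ steps. Then there is a stage $[t_0,t_1]$, with $0<t_1-t_0\le C_2z$, of one of two kinds.*

- *Growth: no pair of $F$ changes sign, and $Z(t_1)\ge(1+c_2)z$.*
- *Reversal: one pair is negative at $t_0$ and positive at $t_1$, no other pair of $F$ changes sign, and $Z(t_1)\ge c_2z$.*

*For consecutive stages with endpoints $t_0,t_1,\dots$ and levels $Z_i=Z(t_i)$,*
$$Z_{i'}\ge c_2^M(1+c_2)^{i'-i-M}Z_i\quad(i'\ge i),\qquad t_i-t_0\le CZ_i.\tag{9}$$

*Proof.* During the next $k$ steps, no sign changes and $Z$ stays in $[z/2,3z/2]$. For large $K_1$ and $T$, the size conditions of Lemmas 4 and 5 hold.

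Suppose at most $\eta k/4$ of these steps compare a negative pair. Put $d_t=\gamma_{e_t}$ when a positive pair of $F$ is compared, and $d_t=0$ otherwise. By regularity, Lemma 4 applies and gives a growth stage.

Otherwise some negative pair is compared more than $\eta k/(4M)$ times. By (8), at least $3\eta_1k$ of those comparisons use launches. One of them is calm, and Lemma 5 gives a reversal stage.

Each reversal lowers the number of negative pairs by one, so consecutive stages include at most $M$ reversals. This proves the first inequality in (9). The second follows by summing the stage lengths as a geometric series. ∎

Call a time $t$ *$c$-separated* if $\min_{e\in E}|z_e(t)|\ge c\sqrt t$.

**Lemma 7. Escape from ties.** *Almost surely, there is $c>0$ such that infinitely many times are $c$-separated.*

*Proof.* Fix $B$. We first prove the following claim.

*Claim.* For each $\alpha\in(0,1)$ there are $\alpha',q,c>0$ with this property. Let $T$ be large. Fix any history up to $T$ and any non-empty $F$ with $n_f(T)\ge\alpha T$ for all $f\in F$. Then, with conditional probability at least $q$, one of the following occurs:

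1. Some time in $[T,2T]$ is not $B$-bounded.
2. More than $\alpha'T$ steps in $[T,2T)$ are outside $F$.
3. Some time in $[T,2T]$ is $c$-separated.

When alternative 1 fails, Lemma 2(a) makes $[T,2T]$ a window, with $A$ depending only on $N,v_0,B,\alpha$. This fixes the constants of Lemmas 3–6. We will choose further constants in the order $\eta_2$, $K_2$, $K$, $h$, $\alpha'$.

*Favourable starting times.* Put $k_0=\lceil K/c_1\rceil$. For an integer $\tau\in[T,3T/2)$, let $t_0$ be the first time in $[\tau,\tau+k_0]$ with $Z\ge K$. If there is none, let $t_0=\tau+k_0$. Call $\tau$ *favourable* if both of these conditions hold:

- Every outcome in steps $[\tau,t_0)$ agrees with $\pi_\tau$.
- For each $e$ and each $n\ge1$, the first $n$ entries of stack $e$ unused at $t_0$ have sum within $\eta_2n+K_2$ of $\gamma_en$, and launch count within $\eta_2n+K_2$ of $\beta_en$.

Given $\eta_2$, choose $K_2$ so that the second condition has probability at least $1/2$. That condition depends only on unused entries. Each $\tau$ is therefore favourable with conditional probability at least $q_0=p_*^{k_0}/2$. The fraction of favourable times lies in $[0,1]$ and has mean at least $q_0$. Hence, with probability at least $q=q_0/2$, there are at least $q_0T/4$ favourable times. We work on this event and assume that alternatives 1 and 2 fail.

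*Avoiding outside steps.* We use the one-sided maximal inequality. For a finite set $S$ of integers and $a\in(0,1)$, at most $|S|/a$ integers $t$ satisfy $|S\cap[t,t+j)|>aj$ for some $j$. To see this, cover these integers from left to right by disjoint intervals with that property.

Applied once, the inequality shows that at most $\alpha'T/\eta$ steps are not calm. Apply it again to those steps, and take $\alpha'\le q_0\eta\eta_2/8$. We obtain a favourable $\tau$ such that
$$\text{for every }j,\text{ at most }\eta_2j\text{ steps in }[\tau,\tau+j)\text{ are not calm.}\tag{10}$$

*Reaching level $K$.* Take $\eta_2\le\eta$ and $K$ large. Suppose $Z<K$ throughout $[\tau,\tau+k_0]$. Then all $k_0$ outcomes agree with $\pi_\tau$. Lemma 4, with $d_t=1$ on inside steps, gives a time at which $Z\ge c_1k_0\ge K$. This contradiction shows that $Z(t_0)\ge K$.

*Reaching a level of order $T$.* Run consecutive stages from $t_0$ while the level is at most $hT$, where $h\le\eta/4$. We check inductively that each starting time $t_i$ is regular. Put $k_i=\lfloor Z_i/(2C_0)\rfloor$. By (9), $Z_i\ge cK$, and so
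$$t_i+k_i-\tau\le C'k_i,$$
with $C'\ge1$ independent of $\eta_2$, $K_2$ and $K$. Each sum in (8) is a difference of two partial sums counted from $t_0$. Its modulus is therefore at most $2(\eta_2C'k_i+K_2)$. By (10), at most $\eta_2C'k_i$ of the next $k_i$ steps are not calm.

Choose $\eta_2=\eta_1/(4C')$. Then choose $K$ so large that $Z_i\ge K_1$ and $4K_2\le\eta_1k_i$. Every $t_i$ is then regular.

By (9), the level exceeds $hT$ by time $\tau+k_0+ChT$. For small $h$ and large $T$, all these stages fit before $7T/4$. By Lemma 3(a), $Z$ then stays at least $hT/2$ for a further $\lfloor hT/(2C_0)\rfloor$ steps. If also $\alpha'\le h/(4C_0)$, one of these steps is inside. At that step the minimum over $E$ equals the minimum over $F$, so $\min_e|z_e|\ge h\sqrt T/2$. This is alternative 3, and the claim is proved.

*Enlarging $F$.* At any time $T$, some pair has been compared at least $T/M$ times. Start with that pair as $F$ and $\alpha=1/(2M)$. If alternative 2 occurs, a pair outside $F$ has count at least $\alpha'T/M$ at time $2T$. Add it to $F$, and apply the claim at time $2T$ with $\alpha$ replaced by $\min(\alpha,\alpha'/M)/2$. Alternative 2 is impossible once $F=E$, so there are at most $M$ rounds.

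We obtain $c_B,q_B>0$ with the following property. Let $\mathcal A_T$ be the event that some $t\ge T$ is $c_B$-separated or is not $B$-bounded, and let $\mathcal F_T$ be the history. Then $\mathbb P(\mathcal A_T\mid\mathcal F_T)\ge q_B$ for all large $T$.

For fixed $T_0$, we have $\mathcal A_T\subset\mathcal A_{T_0}$ when $T\ge T_0$. By Lévy's zero-one law [19], $\mathbb P(\mathcal A_{T_0}\mid\mathcal F_T)$ converges almost surely to the indicator of $\mathcal A_{T_0}$. Hence $\mathbb P(\mathcal A_{T_0})=1$. This holds for all integers $T_0$ and $B$, and Lemma 1 completes the proof. ∎

**Lemma 8. The ranking settles.** *If the posterior means are distinct, rule (2) selects neighbours in $\pi_t$. Almost surely, from some time on, the means are distinct and $\pi_t$ is constant.*

*Proof.* Suppose $\mu_i>\mu_j>\mu_k$. Admissibility gives $g(\mu_{ik})\ge g(\mu_{ij})+g(\mu_{jk})$. Positive definiteness of $\Sigma$ gives $s_{ik}<s_{ij}+s_{jk}$. Hence $|z_{ik}|>\min(|z_{ij}|,|z_{jk}|)$, which proves the first claim.

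Now fix a realisation on which Lemmas 1 and 7 hold, and on which all stacks have their limiting frequencies of outcomes and launches. Constants may depend on this realisation.

*A constant ranking produces a separated time.* Let $\Lambda=\lceil1+16N/\gamma\rceil$. Suppose that $S$ is large and that no $\mu_e$ vanishes or changes sign on $[S,\Lambda S]$. Only neighbours are compared during this interval. Take the neighbouring pair $e$ compared most often, and let $t$ be its last step in $[S,\Lambda S)$. Then $t\ge2S$ and $n_e(t)\ge(\Lambda-1)S/N$.

Apply (1) to the items above the gap $e$. The other pairs crossing this cut are not neighbours, so they have at most $S$ comparisons in total. Therefore
$$\big|\sigma(\hat\theta_e)-w_e/n_e\big|\le(S+\lambda MB)/n_e\le\gamma/8.$$
For large $S$ we also have $w_e/n_e\ge1/2+3\gamma/8$. Hence $\hat\theta_e\ge\gamma$, and Lemma 2(a) gives $z_e(t)\ge c\sqrt t$. Since $e$ is selected at $t$, this time is $c$-separated.

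Let $c_*$ be the smaller of this constant and the constant of Lemma 7.

*Passing from one separated time to another.* Let $T$ be a large $c_*$-separated time. The means are bounded, so $s_e(T)\le C/\sqrt T$ for all $e$. By Lemma 2(a), the interval $[T,AT]$ is a window with $F=E$, for a constant $A\ge\Lambda^{2M+2}$. Every step is calm. Put $h=\min(c_*,\eta/4,1/C_2)$, so that $Z(T)\ge hT$.

Follow the process up to time $\Lambda^{2M+1}T$. A step from a level of at least $hT$ changes no sign and ends above $hT/2$. Whenever the level falls below $hT$, run consecutive stages until one ends at a level of at least $hT$. There are at most $M$ reversals in all, so each stage starts at a level of at least $c_2^MhT/2$. The sums in (8) use only the first $AT$ entries of each stack, so they are uniformly $o(T)$. Thus all these starting times are regular when $T$ is large, and Lemma 6 applies.

Signs change only within reversal stages. Each such stage lasts at most $T$ steps, and so meets at most two of the $2M+1$ intervals
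$$[\Lambda^jT,\Lambda^{j+1}T],\qquad 0\le j\le2M.$$
One of these intervals meets no reversal stage. By the previous part, it contains a $c_*$-separated time $T'\ge2T$.

Let $W(t)$ be the number of negative pairs. We have shown that $W(T')\le W(T)$, with equality only if no sign changes on $[T,T']$. Repeat the argument from $T'$. The non-negative integer $W$ can decrease only finitely often along the resulting times, so the signs are eventually constant. ∎

### 4.3 Main theorems

For $e\in E$, put $J_e=p_e(1-p_e)\,g(\ell_e)^2$.

**Theorem 1. Convergence to a majority path.** *Under Assumptions 1–4, there is a random majority path $\pi$ such that, almost surely:*

*(i) $\pi_t=\pi$ for all large $t$, and the posterior probability that $\theta$ is ordered as $\pi$ tends to 1;*

*(ii) the pairs compared infinitely often are exactly those in $P(\pi)$;*

*(iii) for each $e\in P(\pi)$,*
$$\mu_e(t)\to\ell_e,\qquad \frac{n_e(t)}t\to\omega_e:=\frac{J_e^{-1}}{\sum_{f\in P(\pi)}J_f^{-1}}.$$

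*Moreover, every majority path is the limit with positive probability.*

*Proof.* By Lemma 8, the ranking settles on some $\pi$, and all pairs outside $P(\pi)$ have bounded counts. Fix $e\in P(\pi)$. The quantity $G_{ee}$ is the effective resistance across $e$ in the network with conductances $h_b$. It is at most $1/h_e$. It is at least the reciprocal of the total conductance across the cut at $e$. Hence
$$\frac1{h_e+C}\le G_{ee}\le\frac1{h_e}.\tag{11}$$
Along the separated times of Lemma 7, $s_e\to0$. Since $s_e^2\asymp G_{ee}$, equation (11) forces $n_e\to\infty$. This proves (ii).

Divide the cut equation at $e$ by $n_e$. It gives $\sigma(\hat\theta_e)\to p_e$. By Lemma 2(a), $s_e\to0$ and $\mu_e\to\ell_e>0$. Thus $\pi$ is a majority path, and Chebyshev's inequality completes (i).

Next, $h_e\sim n_ep_e(1-p_e)$. Lemma 2(b) and (11) give $s_e^2\sim1/h_e$, so $z_e^2\sim n_eJ_e$. Take $e,f\in P(\pi)$, and let $t'$ be the last step before $t$ that compares $e$. Then $t'\to\infty$ and $|z_e(t')|\le|z_f(t')|$. Therefore
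$$(n_e(t)-1)J_e\le(1+o(1))\,n_f(t)J_f.$$
Exchanging $e$ and $f$ proves (iii).

For the last claim, fix a majority path $\pi^0$. Let $p'$ agree with $p$ on $P(\pi^0)$. On every other pair, let $p'$ favour the item ranked higher in $\pi^0$ with probability $3/4$. Then $\pi^0$ is the only majority path of $p'$.

By (i) and (ii), there is an $n$ for which the following event has positive probability under $p'$: the limit is $\pi^0$, and no pair outside $P(\pi^0)$ is compared more than $n$ times. This event is determined by the winners in the stacks of $P(\pi^0)$, the first $n$ winners in each other stack, and the tie-breaking variables. Their joint laws under $p$ and $p'$ are equivalent. The event therefore has positive probability under $p$. ∎

For a majority path $\pi$, define
$$\Gamma(\pi)=\sum_{e\in P(\pi)}\frac1{\mathrm{kl}(p_e)}.$$
A sequential procedure is *$\delta$-correct* if, for every transitive matrix satisfying Assumption 2, it returns a wrong ranking with probability at most $\delta$.

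**Theorem 2. Optimal certification.** *Let Assumptions 1–4 hold, and let $\pi$ be the limit in Theorem 1.*

*(i) The time $\tau_\delta$ is almost surely finite. With probability at least $1-\delta$, the returned ranking is a majority path.*

*(ii) Almost surely,*
$$\lim_{\delta\to0}\frac{\tau_\delta}{\log(1/\delta)}=\max_{e\in P(\pi)}\frac1{\omega_e\,\mathrm{kl}(p_e)}.$$
*For $g=g_*$, this limit equals $\Gamma(\pi)$. For entropy selection, it is at most $\Gamma(\pi)\max_{e\in P(\pi)}(g_*(\ell_e)/\ell_e)^2$. The last factor is below $1.16$ if $p_e\le3/4$ on $P(\pi)$.*

*(iii) Let $p$ be transitive with true ranking $\pi^*$. For any family of $\delta$-correct procedures with stopping times $\tau'_\delta$, and any $a\in(0,1)$,*
$$\mathbb P_p\big(\tau'_\delta\le(1-a)\,\Gamma(\pi^*)\log(1/\delta)\big)\to0\quad\text{as }\delta\to0.$$

*Proof.* If $p_{ij}<1/2$, then $Q_{ij}$ is a non-negative supermartingale starting at 1. By Ville's inequality, it ever reaches $M/\delta$ with probability at most $\delta/M$. There are $M$ such ordered pairs, which gives the error bound in (i).

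For $e\in P(\pi)$, Laplace's method and Theorem 1 give
$$t^{-1}\log Q_e(t)\to\omega_e\,\mathrm{kl}(p_e)>0.$$
Hence $\tau_\delta$ is finite. Since $Q_{ij}(t)\le2^t$, we have $\tau_\delta\to\infty$ as $\delta\to0$. For small $\delta$, stopping therefore occurs after the ranking has settled. The limit in (ii) follows.

For $g_*$ we have $J_e=2\,\mathrm{kl}(p_e)$, which gives $\Gamma(\pi)$. For $g(x)=x$ we have $J_e=2\,\mathrm{kl}(p_e)/\rho_e$, where $\rho_e=(g_*(\ell_e)/\ell_e)^2\ge1$. Then
$$\frac1{\omega_e\,\mathrm{kl}(p_e)}=\frac1{\rho_e}\sum_{f\in P(\pi)}\frac{\rho_f}{\mathrm{kl}(p_f)}\le\Gamma(\pi)\max_f\rho_f.$$
The factor $\rho_e$ increases with $p_e$ and equals $1.156\ldots$ at $p_e=3/4$.

Part (iii) is the usual change-of-measure argument [20]. For $e\in P(\pi^*)$, put $k_e=\lfloor(1-a)\log(1/\delta)/\mathrm{kl}(p_e)\rfloor$. Let $\mathcal E_e$ be the event that the procedure returns $\pi^*$ after at most $k_e$ comparisons of $e$. The probability in (iii) is at most $\delta+\sum_e\mathbb P_p(\mathcal E_e)$.

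Obtain $p'$ from $p$ by moving $p_e$ just below $1/2$. Because $e$ is a neighbouring pair, $p'$ is transitive and has a different true ranking. Thus $\mathbb P_{p'}(\mathcal E_e)\le\delta$. The event $\mathcal E_e$ depends on stack $e$ only through its first $k_e$ entries. If $p'_e$ is close enough to $1/2$, their log likelihood ratio is at most $(1-a/2)\log(1/\delta)$ with $p$-probability tending to 1. Hence $\mathbb P_p(\mathcal E_e)\le\delta^{a/2}+o(1)$. ∎

### 4.4 Corollary

**Corollary 1. Ranking consistency and the Condorcet criterion.** *Under Assumptions 1–4, the following hold almost surely.*

*(i) If $p$ is transitive, $\pi_t$ is eventually the true ranking.*

*(ii) If $p_{ij}>1/2$ for all $i\in S$ and $j\notin S$, then the items of $S$ eventually occupy the top $|S|$ positions. In particular, a Condorcet winner is eventually first.*

*(iii) If $p_{ij}=\sigma(\theta_i^*-\theta_j^*)$ for some $\theta^*\in\mathcal C$, then $\mu(t)\to\theta^*$.*

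*Proof.* A transitive matrix has only one majority path, which gives (i). If the limit violated (ii), some item outside $S$ would lie immediately above an item of $S$. This cannot happen in a majority path. For (iii), Theorem 1(iii) gives convergence of the $N-1$ neighbouring differences, and these determine a vector in $\mathcal C$. ∎

## 5 Examples and Discussions

### 5.1 Thurstone outcomes and coin tosses

The robustness experiments of [3] use probabilities of the form
$$p_{ij}=\alpha\,\Phi\Big(\frac{\theta_i^*-\theta_j^*}{\sqrt2\,\varsigma}\Big)+\frac{1-\alpha}2,$$
where $\varsigma>0$ is the noise level and $\alpha$ is the proportion of informative outcomes. For distinct abilities and any $\alpha>0$, this matrix is transitive and satisfies Assumption 2. Corollary 1 gives eventual exact recovery. It also covers coin-toss rates below 1 that vary between pairs.

Theorem 1 accounts for starvation as well. The comparison graph is asymptotically a path, and on a path the BT model can fit any win probabilities exactly. Once the other pairs are starved, no misfit remains at leading order.

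### 5.2 Exploration can destroy consistency

Assumption 5b of [3] asks that every pair have limiting lower frequency at least some $p_{\min}>0$. Under Assumptions 1–4 with $N\ge3$, Theorem 1 shows that this fails almost surely. The next result shows what can happen when it is enforced. It extends the kind of failure described in [4, 5] to every adaptive design with this property.

**Proposition 1. Failure under persistent exploration.** *Let $0<p_{\min}\le1/3$ and $0<a<p_{\min}/8$. Take $N=3$ and the transitive matrix*
$$p_{12}=p_{13}=\tfrac12+a,\qquad p_{23}=\tfrac34.$$
*Let Assumptions 2 and 3 hold. Use any selection rule with $\liminf_tn_e(t)/t\ge p_{\min}$ almost surely for all three pairs. Then, almost surely, item 1 is ranked first only finitely often.*

*Proof.* Suppose item 1 is first along a subsequence. By Lemma 1, we may pass to a further subsequence on which $\hat\theta\to\theta$ and $n_e/t\to\omega_e\ge p_{\min}$. By Lemma 2(a), $\mu\to\theta$ as well. Thus $\theta_{12},\theta_{13}\ge0$. The cut equations for items 1 and 2 become
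$$\omega_{12}\big(\sigma(\theta_{12})-\tfrac12-a\big)+\omega_{13}\big(\sigma(\theta_{13})-\tfrac12-a\big)=0,$$
$$\omega_{23}\big(\tfrac34-\sigma(\theta_{23})\big)=\omega_{12}\big(\tfrac12+a-\sigma(\theta_{12})\big)\le a.$$
The first gives $\sigma(\theta_{13})\le1/2+a/p_{\min}$. Since $\theta_{23}\le\theta_{13}$, the second gives $p_{\min}/4-a\le a$. This contradicts the choice of $a$. ∎

An $\varepsilon$-greedy rule satisfies the hypothesis with $p_{\min}=\varepsilon/3$. For every fixed $\varepsilon>0$, it therefore fails on an instance that the rule with $\varepsilon=0$ ranks correctly.

### 5.3 Scope

All limits are taken with $N$ and $p$ fixed. We do not bound the time at which the ranking settles, so the results do not determine how many judgements per item suffice at classroom budgets. The error guarantee in Theorem 2(i), however, holds for every $\delta$.

The proof uses the fixed-variance prior of the theory in [3]. It does not cover their hierarchical prior, Monte Carlo error in the moments, or the knowledge gradient rules. Nor does it cover entropy computed from the predicted probability of the next outcome, which is a different index from (2).

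When preferences are cyclic, the limit may be random and need not minimise the total number of disagreements with the majority. The certificate confirms neighbouring majorities, but it does not test transitivity.

## 6 Conclusions

Under Assumptions 1–4, greedy entropy selection turns the Bayesian Bradley–Terry model into a consistent procedure for finding a majority path. The judges need not follow the model, and no exploration is required. For transitive majorities the limit is the true ranking, and the index $g_*$ certifies it at the optimal asymptotic cost. Forcing every pair to receive a fixed share of the judgements can remove this robustness.

## References

[1] A. Pollitt. The method of adaptive comparative judgement. *Assessment in Education* 19, 2012.

[2] R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika* 39, 1952.

[3] S. Jayasinghe, S. Walton, A. Rahat, A. Gray and C. Wheadon. Alternative strategies for active learning with Bayesian Bradley Terry model. arXiv:2610.29416, 2026.

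[4] R. Noothigattu, D. Peters and A. D. Procaccia. Axioms for learning from pairwise comparisons. *NeurIPS*, 2020.

[5] A. Badithela et al. AnyRank: Reliable anytime policy ranking via sequential testing. arXiv:2610.14603, 2026.

[6] S. J. Sloman, D. M. Oppenheimer, S. B. Broomell and C. R. Shalizi. Characterizing the robustness of Bayesian adaptive experimental designs to active learning bias. arXiv:2205.13698, 2022.

[7] A. Gray, A. Rahat, T. Crick and S. Lindsay. A Bayesian active learning approach to comparative judgement within education assessment. *Computers and Education: Artificial Intelligence* 6, 2024.

[8] X. Chen, Y. Chen and X. Li. Asymptotically optimal sequential design for rank aggregation. *Mathematics of Operations Research* 47, 2022.

[9] M. Goldberger and N. Rudi. Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979, 2026.

[10] M. He, P. Liu and W. W. Sun. Bayesian active ranking from pairwise comparisons: A unified framework for LLM leaderboards. arXiv:2612.36136, 2026.

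[11] X. Li and H. Zhao. Globally-optimal greedy experiment selection for active sequential estimation. arXiv:2402.08602, 2024.

[12] M. Goldberger and N. Rudi. Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380, 2026.

[13] W. Ren, J. Liu and N. B. Shroff. On sample complexity upper and lower bounds for exact ranking from noisy comparisons. *NeurIPS*, 2019.

[14] H. Lou, T. Jin, Y. Wu, P. Xu, Q. Gu and F. Farnoud. Active ranking without strong stochastic transitivity. *NeurIPS*, 2022.

[15] S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. *NeurIPS*, 2018.

[16] C. Dwork, R. Kumar, M. Naor and D. Sivakumar. Rank aggregation methods for the Web. *WWW*, 2001.

[17] L. Rédei. Ein kombinatorischer Satz. *Acta Litterarum ac Scientiarum (Szeged)* 7, 1934.

[18] A. B. J. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

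[19] R. Durrett. *Probability: Theory and Examples*, 5th edition. Cambridge University Press, 2019.

[20] E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17, 2016.
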